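# The Price of Lazy Updates for $\ell_q$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward-backward splitting is efficient on sparse data because, for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, a run of regularization steps collapses exactly into one step. We call a norm with this property *lazy*, and we ask how much any other $\ell_q$ norm must be changed to become lazy. For every fixed $q\notin\{1,2,\infty\}$, the least distortion between $\ell_q$ and a lazy norm on $\mathbb R^n$ is of order $\log\log n$. More generally, we determine this distortion up to absolute constants for all $n$ and $q$ at once. The lower bound applies to every lazy norm and comes from the discrete Hilbert transform. The upper bound is attained by a new family of norms, built by continuously narrowing the cone of sorted vectors. It improves exponentially on the distortion of ordered weighted $\ell_1$ norms. The order $\log\log n$ also holds for Schatten norms.

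**Keywords:** lazy updates, proximal operators, forward-backward splitting, nonlinear spectral decomposition, distortion of norms

## 1. Introduction

We first fix notation. We write $\langle x,y\rangle$ for the inner product on $\mathbb R^n$, $\|x\|_q$ for the $q$-norm and $\|x\|$ for the Euclidean norm. The exponent conjugate to $q$ is $q'$. Inequalities between vectors hold coordinatewise, and logarithms are natural. Throughout,
$$\alpha=\min\{1/q,\,1/q'\},\qquad \delta=|1/q-1/2|=1/2-\alpha .$$

For a norm $r$, the regularization step of forward-backward splitting (FOBOS) is
$$P_t x=\operatorname*{argmin}_w\Big\{\tfrac12\|w-x\|^2+t\,r(w)\Big\}.$$
We call $r$ *lazy* if
$$P_s(P_t x)=P_{s+t}\,x\qquad\text{for all } x \text{ and all } s,t\ge0. \tag{1}$$
Duchi and Singer (2009, Proposition 11) proved that $\ell_1$, $\ell_2$ and $\ell_\infty$ are lazy. With the corresponding mixed norms, a row of weights that receives no gradient can be left alone and later brought up to date in one step.

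A regularizer is a modelling choice, so for another value of $q$ one may be content with a lazy norm that is merely comparable to $\ell_q$. This leads to the quantity
$$D(n,q)=\inf\big\{D:\ \text{some lazy norm } r \text{ on } \mathbb R^n \text{ satisfies } \|x\|_q\le r(x)\le D\|x\|_q \text{ for all } x\big\}.$$
Is $D(n,q)$ bounded in $n$? If it is not, how fast does it grow?

Work on lazy updates has mostly derived formulas for particular penalties, such as $\ell_1$ (Langford et al., 2009) and the elastic net (Lipton and Elkan, 2015). Yu (2013) gives conditions under which the proximal map of a sum is a composition of proximal maps. The closest work concerns nonlinear spectral decompositions. Burger et al. (2016) show that $P_t$ equals the gradient flow of a polyhedral norm, which implies Eq. (1), if each face of the dual ball contains the shortest vector of its affine hull. González-Sanz et al. (2024) meet the same condition in regularized linear programming. Bungert et al. (2021) obtain the same conclusion for general norms whose gradient flow generates nonlinear eigenvectors. These papers test a given norm, and do not ask how close it is to one that passes the test.

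The best bound we know how to extract from them uses ordered weighted $\ell_1$ norms, whose dual balls satisfy the face condition. Such norms approximate every symmetric norm within a factor $O(\log n)$ (see Patton et al., 2023). For $1<q<2$, the weights $k^{1/q}-(k-1)^{1/q}$ give distortion of order $(\log n)^{\alpha}$. We know of no earlier lower bound that grows with $n$.

In this paper we prove that, for all $n\ge1$ and $1\le q\le\infty$,
$$\max\{1,\Psi/8\}\ \le\ D(n,q)\ \le\ 15000\,(1+\Psi),\qquad \Psi=\alpha\log(1+\delta\log n). \tag{2}$$
For $n\geq2$, the function $\Psi$ vanishes exactly at the three exponents of Duchi and Singer, where $D(n,q)=1$. At every other fixed exponent, $D(n,q)$ is of order $\log\log n$. We have not optimized the constants.

Sec. 2 relates laziness to certain configurations of vectors, which we call chains. Sec. 3 proves the lower bound. We construct the new norms in Sec. 4 and bound their distortion in Sec. 5. Sec. 6 derives consequences, and Sec. 7 lists open questions. One technical lemma is proved in Appendix A.

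## 2. Lazy Norms and Chains

Let $K$ be the unit ball of the norm dual to $r$. We use the standard facts that $\partial r(x)=\{p\in K:\langle p,x\rangle=r(x)\}$ and that, for $t>0$,
$$w=P_tx\iff x-w\in t\,\partial r(w). \tag{3}$$
Positive multiples of a lazy norm are lazy. A *chain* is a family of nonzero vectors in which every two members satisfy
$$\langle p,p'\rangle=\min\{\|p\|^2,\|p'\|^2\}.$$
This relation underlies the orthogonality properties in Burger et al. (2016) and Bungert et al. (2021). Lemma 2 below is a form of Theorem 4.5 of the latter paper, and Lemma 1 is the converse that we need. Both serve only as tools here, and we prove them for completeness.

**Lemma 1 (From laziness to chains)** *Let $r$ be lazy and $x\in\mathbb R^n$. There are a bounded measurable set $T\subset[0,\infty)$ and a chain $(p_t)_{t\in T}$ in $K$ such that $x=\int_T p_t\,dt$ and $r(p_t)=\|p_t\|^2$.*

**Proof** Put $x_t=P_tx$. By Eqs. (1) and (3), $x_s-x_t\in(t-s)\partial r(x_t)$ for $s<t$. So the path is Lipschitz, and it vanishes once $x/t\in K$. Let $T'$ be the set of times at which it has a right derivative, denoted $-p_t$. Then $T'$ has full measure, $p_t\in K$, and $x=\int p_t\,dt$.

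Differentiating the identity $\langle x_s-x_t,x_t\rangle=(t-s)r(x_t)$ in $s$ gives
$$\langle p_s,x_t\rangle=r(x_t)\qquad(s\in T',\ t\ge s), \tag{4}$$
where the case $t=s$ follows by continuity. Now take the right derivative in $t$ at a point $t\in T'$. We find that $\langle p_s,p_t\rangle$ does not depend on $s\in T'\cap[0,t]$. Hence
$$\langle p_s,p_t\rangle=\|p_t\|^2\le\|p_s\|^2\qquad(s\le t), \tag{5}$$
where the inequality follows from Cauchy-Schwarz. We take $T=\{t\in T':p_t\ne0\}$.

It remains to compute $r(p)$ for $p=p_t$. Fix $L>0$ and let $z=x_t+Lp$. Eq. (4) says that $p\in\partial r(x_t)$, so $P_Lz=x_t$. By laziness, the path $z_s=P_sz$ has right derivative $-p$ at time $L$. Write $-v_s$ for its right derivative at time $s$. Applied to this path, Eq. (5) gives $\langle v_s,p\rangle=\|p\|^2\le\|v_s\|^2$ for almost every $s<L$, and
$$L^2\|p\|^2=\Big\|\int_0^Lv_s\,ds\Big\|^2=\int_0^L2s\|v_s\|^2\,ds .$$
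Therefore $\|v_s\|=\|p\|$, and so $v_s=p$, for almost every $s<L$. Eq. (4) yields $\langle p,z_s\rangle=r(z_s)$ for these $s$. Letting $s\to0$ gives $\langle p,x_t+Lp\rangle=r(x_t+Lp)$. Divide by $L$ and let $L\to\infty$. ■

**Lemma 2 (From chains to laziness)** *Let $E=-E\subset\mathbb R^n$ be bounded and bounded away from zero. Assume that*

*(E1) $\langle p,p'\rangle\le\min\{\|p\|^2,\|p'\|^2\}$ for all $p,p'\in E$;*

*(E2) every vector is a nonnegative combination of a finite chain in $E$.*

*Then $r(x)=\sup_{p\in E}\langle p,x\rangle$ is a lazy norm. Moreover, $D(n,q)$ and $D(n,q')$ are both at most $AB$, where*
$$A=\sup_{p\in E}\|p\|_q/\|p\|^2,\qquad B=\sup_{p\in E}\|p\|_{q'} .$$

**Proof** The function $r$ is a seminorm, and (E1) gives $r(p)=\|p\|^2$ on $E$. Write $x=\sum_i\lambda_ip_i$ as in (E2), with $\lambda_i>0$ and $\|p_1\|\ge\|p_2\|\ge\cdots$. Let $p(s)$ equal $p_1$ for a time $\lambda_1$, then $p_2$ for a time $\lambda_2$, and so on, and let it be zero afterwards. Put $x_t=\int_t^\infty p(s)\,ds$. For $s\le t$, the chain relation and the triangle inequality give
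$$\langle p(s),x_t\rangle=\int_t^\infty\|p(s')\|^2\,ds'\ge r(x_t).$$
The reverse inequality holds by the definition of $r$, so $p(s)\in\partial r(x_t)$. In particular $r(x)=\sum_i\lambda_i\|p_i\|^2$, and $r$ is a norm. Integrating in $s$ gives $x_s-x_t\in(t-s)\partial r(x_t)$, that is, $x_t=P_{t-s}x_s$. This proves Eq. (1).

Hölder's inequality gives $r(x)\le B\|x\|_q$, and $\|x\|_q\le\sum_i\lambda_i\|p_i\|_q\le A\,r(x)$. So the norm $Ar$ shows that $D(n,q)\le AB$. Finally, the set $\{p/\|p\|^2:p\in E\}$ also satisfies the hypotheses, and its two constants for the exponent $q'$ are $B$ and $A$. ■

## 3. Lower Bound Analysis

The argument has two steps. A lazy norm close to $\ell_q$ must have a long chain, and a long chain forces distortion. The second step uses a triangular array of the kind in James's (1964) criterion for reflexivity. We test it against the Hilbert matrix, as Kwapień and Pełczyński (1970) did for the triangular projection.

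In this section $q\notin\{1,2,\infty\}$, and $r$ is a lazy norm with $\|x\|_q\le r(x)\le D\|x\|_q$. Every vector $p$ supplied by Lemma 1 then satisfies
$$\|p\|_q\le\|p\|^2,\qquad\|p\|_{q'}\le D. \tag{6}$$
Here and later, $u_k$ is the unit vector whose first $k$ coordinates equal $k^{-1/2}$ and whose other coordinates vanish.

**Lemma 3** *There is a chain $p_1,\dots,p_m$ satisfying Eq. (6), with $\|p_{k+1}\|\ge2\|p_k\|$ and $m\ge(1+\delta\log n)/(256D)$.*

**Proof** Let $R=\lceil2^{1/\delta}\rceil$. Since $1/\delta\ge2$, we have $R\le e^{1/\delta}$. Put
$$L=1+\Big\lfloor\frac{\log n}{\log R}\Big\rfloor\ge\frac{1+\delta\log n}2,\qquad x=\sum_{l=0}^{L-1}u_{R^l}.$$
The summands have nonnegative inner products, so $\|x\|^2\ge L$.

Let $\varepsilon=1/q-1/2=\pm\delta$, so that $\|u_k\|_q=k^\varepsilon$ and $\|u_k\|_{q'}=k^{-\varepsilon}$. If $p\ne0$ satisfies Eq. (6), then Hölder's inequality gives
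$$\langle p,u_k\rangle\le\min\{\|p\|^2k^{-\varepsilon},Dk^\varepsilon\}=\sqrt D\,\|p\|\min\{\xi_k^{-1},\xi_k\},\qquad\xi_k=\sqrt D\,k^\varepsilon/\|p\|.$$
Along $k=R^l$, the numbers $\xi_k$ form a geometric progression with ratio at least $2$ or at most $1/2$. Summing over $l$ gives $\langle p,x\rangle\le4\sqrt D\,\|p\|$.

Apply Lemma 1 to $x$, and let $T_i=\{t\in T:2^i\le\|p_t\|<2^{i+1}\}$ for $i\in\mathbb Z$. The number $J$ of nonempty sets $T_i$ is finite, because $\|p_t\|=r(p_t/\|p_t\|)$. Let $\beta_i$ be $2^i$ times the measure of $T_i$. The chain relation gives $\|x\|^2\ge\sum_i\beta_i^2$. Hence
$$\|x\|^2=\int_T\langle p_t,x\rangle\,dt\le8\sqrt D\sum_i\beta_i\le8\sqrt{DJ}\,\|x\| ,$$
and so $J\ge L/(64D)$. At least half of the nonempty sets $T_i$ have indices of the same parity. Choose one vector from each of these. ■

We need the norm of the discrete Hilbert transform. For $1<q<\infty$, the operator
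$$(y_k)_{k\in\mathbb Z}\longmapsto\Big(\sum_{k\ne j}\frac{y_k}{j-k}\Big)_{j\in\mathbb Z} \tag{7}$$
has norm $\pi\cot(\pi\alpha/2)\le2/\alpha$ on $\ell_q(\mathbb Z)$ (Bañuelos and Kwaśnicki, 2019, Theorem 1.1). Its boundedness goes back to M. Riesz and Titchmarsh.

**Theorem 4** *For all $n$ and $q$, $D(n,q)\ge\frac\alpha8\log(1+\delta\log n)$.*

**Proof** The claim is trivial for $q\in\{1,2,\infty\}$. Otherwise, take the chain of Lemma 3 and put $y_k=p_k/\|p_k\|^2$, so that $\|y_k\|_q\le1$. The inner product $\langle p_j,y_k\rangle$ equals $1$ for $j>k$ and lies in $[0,1/4]$ for $j<k$. Therefore
$$\sum_{j\ne k}\frac{\langle p_j,y_k\rangle}{j-k}\ \ge\ \frac12\sum_{d=1}^{m-1}\frac{m-d}d=\frac m2\sum_{d=2}^m\frac1d\ \ge\ \frac m2\log\frac m2 .$$
For an upper bound, use Hölder's inequality and then apply the bound for Eq. (7) in each of the $n$ coordinates. The left side is at most
$$\frac2\alpha\Big(\sum_j\|p_j\|_{q'}^{q'}\Big)^{1/q'}\Big(\sum_k\|y_k\|_q^q\Big)^{1/q}\le\frac{2mD}\alpha .$$
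Thus $\log(m/2)\le4D/\alpha$. Since $D\ge1$ and $\alpha\le1/2$, Lemma 3 gives
$$\log(1+\delta\log n)\le4D/\alpha+\log(512D)\le4D/\alpha+7D\le8D/\alpha. \qquad ■$$

## 4. Constructing Lazy Norms by Sweeping

In this section and the next, $1<q<2$, so $\alpha=1/q'$. Lemma 2 will then cover $q>2$ as well.

Let $\mathcal C$ be the cone of nonnegative vectors with nonincreasing coordinates. It is generated by $u_1,\dots,u_n$, whose Gram matrix is $e^{-|\log(i/j)|/2}$. After normalization, a chain with lengths $k^\delta$ has Gram matrix $e^{-\delta|\log(i/j)|}$, which describes a narrower cone. We deform the first cone into the second. A point that meets a moving wall stays on it, as in the sweeping process of Moreau (1977). Running the motion backward from the edges of the final cone will produce the set $E$.

### 4.1 The Deformation

Put $\sigma=\min\{\alpha,\delta\}$. As the time $t$ runs over $[0,\alpha]$, two parameters $a$ and $b$ move in turn at unit speed.

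* In the first stage, $0\le t\le\alpha-\sigma$, we keep $b=\delta$ and decrease $a$ from $1/2$ to $\delta+\sigma$. This stage is empty if $\sigma=\alpha$.
* In the second stage, $\alpha-\sigma\le t\le\alpha$, we keep $a=\delta+\sigma$ and increase $b$ from $\delta$ to $\delta+\sigma$.

Let $v$ denote whichever parameter is moving. The function $\phi_c(s)=e^{-c|s|}/(2c)$ has Fourier transform $1/(\omega^2+c^2)$. Define the time-dependent kernel
$$g=\theta\phi_\delta+(1-\theta)\phi_a,\qquad\theta=\frac{b^2-\delta^2}{a^2-\delta^2}\in[0,1],\qquad\hat g(\omega)=\frac{\omega^2+b^2}{(\omega^2+a^2)(\omega^2+\delta^2)} . \tag{8}$$
In both stages $\partial_t\hat g=\hat g\cdot2v/(\omega^2+v^2)$, that is, $\partial_tg=g*e^{-v|\cdot|}$. We split the last factor as $e^{-v|s|}=Q(s)+Q(-s)$ for $s\ne0$, where
$$Q(s)=\begin{cases}\alpha\,e^{-v|s|},&s>0,\\(1-\alpha)\,e^{-v|s|},&s<0.\end{cases}$$
This uneven split is what tunes the construction to $\ell_q$. It is modelled on the classical factorization of summation into fractional sums of orders $\alpha$ and $1-\alpha$ (see Bennett, 1977, for the case $\alpha=1/2$).

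Define $n\times n$ matrices by
$$G_{ij}=g(\log(i/j)),\qquad M_{ij}=(g*Q)(\log(i/j)).$$
The matrix $G$ is positive definite because $\hat g>0$. It is continuous and piecewise smooth in $t$, and
$$\dot G=M+M^\top,\qquad G_{ij}(0)=\langle u_i,u_j\rangle,\qquad G_{ij}(\alpha)=\frac{e^{-\delta|\log(i/j)|}}{2\delta}. \tag{9}$$
For $S\subseteq\{1,\dots,n\}$, let $N_S$ be the matrix whose $S\times S$ block is $(G_{SS})^{-1}M_{SS}$ and whose other entries vanish. For $c\ge0$, define the two masses
$$\mu_+(c)=\sum_jc_j\,j^{\delta},\qquad\mu_-(c)=\sum_jc_j\,j^{-\delta}.$$
The next lemma is an instance of balayage in potential theory (Landkof, 1972). We give a direct proof in Appendix A.

**Lemma 5** *At every time and for every $S$, the entries of $N_S$ are nonnegative. If $c\ge0$ is supported in $S$, then $GN_Sc\le Mc$, with equality in the coordinates of $S$. If moreover $b>\delta$, then*
$$\mu_\pm(N_Sc)\le\Big(\frac\alpha{b\mp\delta}+\frac{1-\alpha}{b\pm\delta}\Big)\mu_\pm(c). \tag{10}$$

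### 4.2 Trajectories and Atoms

A *schedule* divides $[0,\alpha]$ into finitely many consecutive intervals and assigns a set $S$ to each, with each set containing the next. A *trajectory* with this schedule is a continuous path $c(t)\ge0$ that, on each interval, is supported in $S$ and solves
$$\dot c=-N_S(t)\,c. \tag{11}$$
We say that it *starts from* the vector $\sum_jc_j(0)u_j\in\mathcal C$. By Lemma 5, its coordinates are nonincreasing in time.

Some trajectory starts from every vector of $\mathcal C$. To obtain it, take $S$ to be the support of $c(0)$, solve Eq. (11) until a coordinate vanishes, remove the vanishing coordinates from $S$, and continue. There are at most $n$ removals.

**Lemma 6** *For any two trajectories $c$ and $d$, the quantity $c^\top Gd$ is nondecreasing in time. It is constant if they have the same schedule.*

**Proof** Let $S$ and $S'$ be the current sets of $c$ and $d$. By Eq. (9), at all but finitely many times,
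$$\frac{d}{dt}\,c^\top Gd=d^\top(Mc-GN_Sc)+c^\top(Md-GN_{S'}d).$$
By Lemma 5, both terms are nonnegative, and both vanish when $S=S'$. ■

Let $e_k$ be the $k$th coordinate vector. An *atom of type $k$* is the starting vector of a trajectory that ends at $c(\alpha)=\sqrt{2\delta}\,k^\delta e_k$. Let $E$ be the set of all signed permutations of atoms.

**Proposition 7** *The set $E$ satisfies the hypotheses of Lemma 2. An atom of type $k$ has length $k^\delta$.*

**Proof** For atoms $p$ and $p'$ of types $j$ and $k$, Lemma 6 and Eq. (9) give
$$\langle p,p'\rangle\le j^\delta k^\delta e^{-\delta|\log(j/k)|}=\min\{j,k\}^{2\delta},$$
with equality if the two trajectories share a schedule. Taking $p'=p$ gives the length of an atom, so $E$ is bounded and bounded away from zero. It also follows that (E1) holds for atoms. Since atoms lie in $\mathcal C$, the rearrangement inequality extends (E1) to all of $E$.

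By symmetry it suffices to prove (E2) for $x\in\mathcal C$. Take a trajectory $c$ starting from $x$. For each $k$ with $c_k(\alpha)>0$, solve Eq. (11) backward from $\sqrt{2\delta}\,k^\delta e_k$, using the schedule of $c$. In backward time the coefficient matrix is nonnegative and the sets $S$ grow. So the solution stays nonnegative and is supported in the current set. It is therefore a trajectory, and it starts from an atom $p_k$. These atoms share a schedule, so they form a chain. By linearity and uniqueness of solutions,
$$x=\sum_{k:\,c_k(\alpha)>0}\frac{c_k(\alpha)}{\sqrt{2\delta}\,k^\delta}\,p_k. \tag{12}$$
This proves (E2). ■

## 5. Distortion Analysis

We now bound the $\ell_q$ and $\ell_{q'}$ norms of an atom by duality. Lemma 6 lets us bound an inner product at any time we like. To test an atom against $L$ different scales, we use the time
$$t_L=\alpha-\sigma/L,\qquad L=1,2,\dots$$
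At this time $a=\delta+\sigma$, $b=\delta+\sigma/L$ and $\theta\le1/L$. Hence
$$g(s)\le\frac{e^{-\delta|s|}}{2\delta}\Big(\frac1L+e^{-\sigma|s|}\Big). \tag{13}$$
The next two lemmas control the masses of the atom and of the test vector at time $t_L$.

**Lemma 8** *Let $c$ be a trajectory defining an atom $p$. Then*
$$\mu_+(c(t_L))\le\tfrac32\sqrt{2\delta}\,L^\alpha\|p\|^2,\qquad\mu_-(c(t_L))\le\tfrac32\sqrt{2\delta}\,L^{1-\alpha}.$$

**Proof** At time $\alpha$ the two masses equal $\sqrt{2\delta}\,\|p\|^2$ and $\sqrt{2\delta}$. By Eq. (11), the right side of Eq. (10) bounds $-\frac d{dt}\mu_\pm(c)$. Over $[t_L,\alpha]$ we have
$$\int\frac{dt}{b-\delta}=\log L,\qquad\int\frac{dt}{b+\delta}\le\log\frac{2\delta+\sigma}{2\delta}\le\log\frac32 .$$
Grönwall's inequality, applied backward in time, gives both claims. ■

Put $l(j)=\lfloor\sigma\log j\rfloor$, and divide $\{1,\dots,n\}$ into the *windows* $I_l=\{j:l(j)=l\}$. Their number $W$ is at most $1+\delta\log n$.

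**Lemma 9** *Let $d$ be a trajectory starting from $y$, with $d(0)$ supported in one window. Then $d(t_L)$ is supported in that window, and*
$$\mu_-(d(t_L))\le11\sqrt{2\delta}\,\|y\|_{q'},\qquad\mu_+(d(t_L))\le11\sqrt{2\delta}\,\|y\|_q .$$

**Proof** The first claim holds because $0\le d(t_L)\le d(0)$. Let $i_0$ and $i_1$ be the least and greatest indices of the window, so that $(i_1/i_0)^\sigma\le e$. The first $i_0$ coordinates of $y$ equal $\|y\|_\infty$, and those after $i_1$ vanish. In particular $\|y\|_\infty\le i_0^{-1/\rho}\|y\|_\rho$ for every $\rho\ge1$.

Suppose first that $\delta\le1/4$. Then $\sigma=\delta$, and $a=2\delta$ at time $t_L$. So $G_{ij}(t_L)\ge e^{-2}/(4\delta)$ for all $i,j$ in the window. Lemma 6 gives $d^\top Gd=\|y\|^2$, and hence
$$\|d(t_L)\|_1\le\sqrt2\,e\,\sqrt{2\delta}\,\|y\| .$$
Hölder's inequality gives $\|y\|\le i_1^\delta\|y\|_{q'}$. We also have $\|y\|^2\le\|y\|_\infty^{2-q}\|y\|_q^q\le i_0^{-2\delta}\|y\|_q^2$. Since $\mu_-(d)\le i_0^{-\delta}\|d\|_1$ and $\mu_+(d)\le i_1^\delta\|d\|_1$, both claims hold with the constant $\sqrt2\,e^2<11$.

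Suppose next that $\delta>1/4$, so that $\sigma=\alpha$. We have $\|y\|_\infty=\sum_jd_j(0)j^{-1/2}$ and $\|y\|_1=\sum_jd_j(0)j^{1/2}$. Because $\delta=1/2-\alpha$,
$$\mu_-(d(0))\le i_1^\alpha\|y\|_\infty\le e\|y\|_{q'},\qquad\mu_+(d(0))\le i_0^{-\alpha}\|y\|_1\le e\|y\|_q .$$
The masses do not increase with time, and $e<11\sqrt{2\delta}$. ■

**Theorem 10** *For all $n$ and $q$, $D(n,q)\le15000\,\big(1+\alpha\log(1+\delta\log n)\big)$. The bound is achieved by a lazy norm that is invariant under permutations and sign changes.*

**Proof** For $q\in\{1,2,\infty\}$, the $\ell_q$ norm is itself lazy. By Lemma 2 and Proposition 7, it remains to bound $AB$ for the set $E$ when $1<q<2$.

Let $p$ be an atom with trajectory $c$, and let $y\in\mathcal C$. Expand $y$ in the vectors $u_j$ and group the terms by window, so that $y=\sum_ly_l$. Since the vectors $y_l$ are nonnegative,
$$\sum_l\|y_l\|_\rho^\rho\le\|y\|_\rho^\rho\qquad(1\le\rho<\infty). \tag{14}$$
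Put $z_l=\langle p,y_l\rangle/\|y_l\|_{q'}$, with $z_l=0$ if $y_l=0$.

Fix $L$, and let $d$ be a trajectory starting from $y_l$. Lemma 6 bounds $\langle p,y_l\rangle$ by the value of $c^\top Gd$ at time $t_L$. Using Eq. (13) and $e^{-\delta|\log(i/j)|}\le i^\delta j^{-\delta}$, we get
$$\langle p,y_l\rangle\le\frac1{2\delta}\sum_i\sum_{j\in I_l}c_i(t_L)\,i^\delta\;d_j(t_L)\,j^{-\delta}\Big(\frac1L+e^{-\sigma|\log(i/j)|}\Big).$$
Lemma 9 then gives
$$z_l\le\frac{11}{\sqrt{2\delta}}\sum_ic_i(t_L)\,i^\delta\Big(\frac1L+\min\{1,e^{1-|l-l(i)|}\}\Big).$$
Summed over any $L$ distinct values of $l$, the last factor is at most $1+3+2/(e-1)<6$. By Lemma 8,
$$\text{the sum of the } L \text{ largest } z_l \text{ is at most } 99\,L^\alpha\|p\|^2\qquad(1\le L\le W). \tag{15}$$

We convert this into a norm bound. Let $\rho>1$ and $\beta=1-1/\rho$. Suppose that the $L$ largest entries of $\zeta\in\mathbb R^W_+$ sum to at most $L^\beta$ for every $L$. Then $\zeta$ is weakly majorized by the decreasing sequence $L^\beta-(L-1)^\beta$, so the sum of its $\rho$th powers is at most that of this sequence (Marshall et al., 2011, Chapter 4). By Jensen's inequality,
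$$\|\zeta\|_\rho^\rho\le1+\sum_{L=2}^W\Big(\int_{L-1}^L\beta s^{\beta-1}ds\Big)^\rho\le1+\beta^\rho\int_1^W\frac{ds}s\le1+\beta\log W. \tag{16}$$
Take $\rho=q$, so that $\beta=\alpha$. Hölder's inequality and Eqs. (14)–(16) give
$$\langle p,y\rangle=\sum_lz_l\|y_l\|_{q'}\le\|z\|_q\|y\|_{q'}\le99\,(1+\alpha\log W)^{1-\alpha}\|p\|^2\|y\|_{q'} .$$
The vector with coordinates $p_i^{q-1}$ lies in $\mathcal C$. Choosing it as $y$ shows that
$$A\le99\,(1+\alpha\log W)^{1-\alpha}.$$

To bound $B$, put $z_l=\langle p,y_l\rangle/\|y_l\|_q$ instead. Use $e^{-\delta|\log(i/j)|}\le i^{-\delta}j^\delta$ and the second inequalities of Lemmas 8 and 9. The same computation gives Eq. (15) with the right side $99L^{1-\alpha}$. Apply Eq. (16) with $\rho=q'$, and choose $y$ with coordinates $p_i^{q'-1}$. This gives
$$B\le99\,(1+\log W)^\alpha\le99\,\alpha^{-\alpha}(1+\alpha\log W)^\alpha .$$
Since $\alpha^{-\alpha}\le e^{1/e}<3/2$, we conclude that $AB\le15000\,(1+\alpha\log W)$. ■

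Theorems 4 and 10 together prove Eq. (2).

## 6. Derived Results

### 6.1 Exponents with Bounded Distortion

Eq. (2) is uniform in $q$, so it identifies all sequences of exponents for which laziness costs only a constant factor.

**Corollary 11** *For exponents $(q_n)_{n\ge3}$, the sequence $D(n,q_n)$ is bounded if and only if $\min\{\alpha_n\log\log n,\ \delta_n\log n\}$ is bounded.*

**Proof** Sufficiency follows from $\Psi\le\min\{\alpha\log(1+\log n),\ \delta\log n\}$. Conversely, suppose that $\Psi\le C$. If $\alpha\ge1/4$, then $\delta\log n\le e^{4C}$. Otherwise $\delta>1/4$, and $\alpha\log\log n\le C+\log4$. ■

Around $q=2$, the admissible range of $1/q$ has width of order $1/\log n$. This is just the range in which $\ell_q$ is already comparable to $\ell_2$. Around $q=1$ and $q=\infty$, the range is much wider, of order $1/\log\log n$. For example, when $q=\log\log n$, the $\ell_q$ norm is within a constant factor of a lazy norm, although it differs from $\ell_\infty$ by a factor $n^{1/\log\log n}$.

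### 6.2 FOBOS with Mixed Norms

Consider a weight matrix with rows in $\mathbb R^n$, and sum the norm of Theorem 10 over its rows. The resulting penalty is within a factor $O(1+\Psi)$ of the $\ell_1/\ell_q$ norm, whatever the number of rows. The time-stamp scheme of Duchi and Singer applies to it exactly, so each iteration needs regularization steps only on the rows it touches.

For $1<q<2$, a step sorts the absolute values of the row, finds the decomposition in Eq. (12), and removes coefficient mass from the longest atoms first, as in the proof of Lemma 2. For $q>2$, the same procedure applies to the vectors $p_k/\|p_k\|^2$. Finding the decomposition requires solving the differential equations in Eq. (11), and we do not claim a closed form.

### 6.3 Extension to Schatten Norms

For matrices, we define laziness using the Frobenius inner product.

**Corollary 12** *Fix $q\notin\{1,2,\infty\}$. The least distortion between the Schatten $q$-norm on real $n\times n$ matrices and a lazy norm is of order $\log\log n$.*

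**Proof** Lemmas 1 and 2 hold in any Euclidean space, with any pair of dual norms in place of $\ell_q$ and $\ell_{q'}$. For the upper bound, use all matrices $U\operatorname{diag}(p)V^\top$, where $p$ is an atom and $U,V$ are orthogonal. Von Neumann's trace inequality gives (E1), and the singular value decomposition gives (E2). The constants $A$ and $B$ are unchanged.

For the lower bound, Lemma 3 holds with $\operatorname{diag}(u_k)$ in place of $u_k$. For $1<q<\infty$, the Schatten class $S_q$ is a UMD space, and so the operator in Eq. (7) is bounded on $\ell_q(\mathbb Z;S_q)$ by a constant $C_q$ (Bourgain, 1986; Berkson et al., 1986). The proof of Theorem 4 then gives $\log(1+\delta\log n)\le(2C_q+7)D$. ■

## 7. Conclusions and Future Work

We determined, up to absolute constants, how far each $\ell_q$ norm is from a norm with exact lazy updates. The exponents $1$, $2$ and $\infty$ remain the only fixed exponents available when a bounded distortion is allowed. Every other exponent costs a factor of order $\log\log n$. By Lemmas 1 and 2, this is also the price of a nonlinear spectral decomposition, that is, of expanding every vector along a chain of solutions of $p\in\partial r(p)$.

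Two questions remain open. The first is whether every symmetric norm is within a factor $O(\log\log n)$ of a lazy norm. Our construction uses one split $(\alpha,1-\alpha)$ at all scales, and a general norm may need more. The second is whether the optimal order of distortion can be reached by a norm whose regularization step takes nearly linear time.

## Appendix A. Proof of Lemma 5

Fix a time and a nonempty set $S$; the empty case is trivial. For $s_0\in\mathbb R$, let $h(s_0)$ be the vector supported in $S$ for which the function
$$\psi(s)=\sum_{j\in S}h_j(s_0)\,g(s-\log j)-g(s-s_0)$$
vanishes at $\log i$ for all $i\in S$. It exists and is unique because $G_{SS}$ is invertible, and it is bounded and continuous in $s_0$. We claim that
$$\psi\le0\ \text{ on }\mathbb R,\qquad h(s_0)\ge0. \tag{17}$$
If $s_0=\log j$ with $j\in S$, then $h(s_0)=e_j$ and $\psi=0$. So assume that $s_0$ is not of this form.

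Put $\kappa=a^2+\delta^2-b^2$ and $\gamma=(a^2-b^2)(b^2-\delta^2)\ge0$. By Eq. (8),
$$\frac1{\hat g(\omega)}=\omega^2+\kappa-\frac\gamma{\omega^2+b^2},\qquad\kappa-\frac\gamma{b^2}=\frac{a^2\delta^2}{b^2}>0 .$$
Thus $-g''+\kappa g-\gamma\,\phi_b*g$ is the unit point mass at zero. It follows that $\psi'$ jumps by $-h_j(s_0)$ at $\log j$ for $j\in S$, and by $+1$ at $s_0$. Elsewhere $\psi$ is smooth and satisfies $\psi''=\kappa\psi-\gamma\,\phi_b*\psi$.

The function $\psi$ is continuous and vanishes at infinity. If it is positive somewhere, it has a positive global maximum at a point $s^*$. This point is not $\log j$ for any $j\in S$, since $\psi$ vanishes there. It is not $s_0$, since the derivative cannot jump upward at a maximum. As $\int\phi_b=1/b^2$, we get
$$\psi''(s^*)\ge(\kappa-\gamma/b^2)\,\psi(s^*)>0,$$
which is impossible at a maximum. Hence $\psi\le0$. Each point $\log j$ with $j\in S$ is then a maximum of $\psi$, so the jump $-h_j(s_0)$ is nonpositive. This proves Eq. (17).

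If $b>\delta$, then $e^{\delta|s|}g(s)$ tends to $\theta/(2\delta)>0$ as $|s|\to\infty$. Multiplying the inequality $\psi(s)\le0$ by $e^{\delta|s|}$ and letting $s\to\pm\infty$ gives
$$\mu_\pm(h(s_0))\le e^{\pm\delta s_0}. \tag{18}$$

Now let $c\ge0$ be supported in $S$. By the definitions of $M$, $N_S$ and $h$,
$$(Mc)_i=\sum_jc_j\int g(\log i-\log j-s)\,Q(s)\,ds,\qquad N_Sc=\sum_jc_j\int h(\log j+s)\,Q(s)\,ds .$$
Since $Q\ge0$, Eq. (17) gives $N_Sc\ge0$ and $GN_Sc\le Mc$, with equality on $S$. When $b>\delta$ we have $v=b$, and Eq. (18) gives
$$\mu_\pm(N_Sc)\le\mu_\pm(c)\int e^{\pm\delta s}Q(s)\,ds=\Big(\frac\alpha{b\mp\delta}+\frac{1-\alpha}{b\pm\delta}\Big)\mu_\pm(c). \qquad ■$$
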